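\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{Def}{Definition}
\newtheorem{Lem}[Def]{Lemma}
\newtheorem{Th}[Def]{Theorem}
\newtheorem{Cor}[Def]{Corollary}
\theoremstyle{definition}
\newtheorem{Ex}[Def]{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prb}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\dis}{\mathbf{d}}
\newcommand{\bm}{\mathbf{m}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Characterizing Uniform Finite Sample Stickiness\\ on Hadamard Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The variance modulation compares the mean squared error of a sample Fr\'echet
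mean with its Euclidean value. On Hadamard spaces it is at most one, and for
inference one would like to know on which intervals of sample sizes it stays
away from one. Such intervals have been given for $K$-spiders. We prove a
monotonicity formula, valid on every Hadamard space under finite variance, by
which a modulation $m$ at sample size $N$ keeps the modulation below one until
sample size $N/\sqrt m$. This end point is optimal already in phylogenetic tree
spaces, where the mean squared error can grow linearly with the sample size. We
then determine which functions of the sample size occur as modulations. One
inequality for their quadratic variation is necessary, and for regular curves on
finite ranges it is sufficient up to a constant factor. The method also gives
confidence balls that are valid at every sample size and adapt to stickiness.
\end{abstract}

\section{Introduction to Stickiness across Sample Sizes}

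Many data objects, phylogenetic trees among them
\citep{BHV01}, are modeled on \emph{Hadamard spaces}, the complete geodesic
spaces of global nonpositive curvature. Throughout, $(Q,\dis)$ is a separable
Hadamard space and $X,X_1,X_2,\ldots$ are i.i.d.\ on $Q$, not a.s.\ constant,
with finite second moment. Following \citet{F48}, the \emph{mean} $\mu$ and the
\emph{sample mean} $\mu_n$ are the minimizers of
\[
F(p)=\E[\dis^2(X,p)]\qquad\text{and}\qquad
F_n(p)=\frac1n\sum_{j=1}^n\dis^2(X_j,p).
\]
Both exist and are unique \citep{Sturm03}. We write $\sigma^2=F(\mu)$.

The mean is \emph{sticky} if almost surely $\mu_n=\mu$ for all large $n$
\citep{Hotz13}. A nonsticky mean can imitate this over a long range of sample
sizes \citep{HE20}, and there the asymptotic distribution is a poor guide to
inference. The first quantity below, due to \citet{Pennec19}, measures the
effect.

\begin{Def}
The \emph{variance modulation} and the \emph{spread modulation} at sample size
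$n$ are
\[
\bm_n=\frac{n\,\E[\dis^2(\mu_n,\mu)]}{\sigma^2},\qquad
\bv_n=\min_{p\in Q}\frac{n\,\E[\dis^2(\mu_n,p)]}{\sigma^2}\;\le\;\bm_n .
\]
\end{Def}

The spread modulation ignores any bias of $\mu_n$, and it can be assessed without
knowing $\mu$. Indeed, for an independent copy $\mu_n'$ of $\mu_n$, the variance
inequality \eqref{eq:V} below and the triangle inequality give
$2\bv_n\le n\,\E[\dis^2(\mu_n,\mu_n')]/\sigma^2\le4\bv_n$.

\begin{Def}[\citealp{UTH23}]
Let $\mu$ be nonsticky, let $N\ge1$ and $l\ge2$ be integers and let $0<\rho<1$.
Then $X$ is \emph{finite sample sticky of level $\rho$ with scale $l$ and basis
$N$} if $0<\bm_n<1-\rho$ whenever $N\le n\le N^l$.
\end{Def}

\citet{UTH23} raised the problem of bounding the modulation on such intervals,
and gave a bound on the $K$-spider in terms of folded moments. For general
Hadamard spaces, the known results treat one sample size at a time.
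\citet{LPRS23} proved $\bm_n\le1$ when curvature is also bounded below. Without
that assumption, bounds by a constant were obtained by \citet{Escande24},
\citet{BS25} and \citet{Schoetz26}, and \citet[Theorem 5.1]{BBS26} reached
$\bm_n\le1$. The behavior of sticky means as $n\to\infty$ is studied by
\citet{LTH23}. We know of no earlier result that describes how the modulations at
different sample sizes constrain each other. That is the subject of this paper.

Our first result (Theorem \ref{th:main}) is that, with no further assumption,
\begin{equation}\label{eq:prop}
\bm_n\le1-\Big(1-\frac nN\sqrt{\bv_N}\Big)^2
\qquad\text{for all }\ N\le n\le\frac{N}{\sqrt{\bv_N}} .
\end{equation}
Thus the agreement of independent sample means at one sample size certifies
finite sample stickiness on a whole interval. The right end point cannot be
improved (Example \ref{ex:rogue}). Our second result describes the possible
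shapes of $n\mapsto\bm_n$, in the following terms.

\begin{Def}\label{def:adm}
A \emph{curve} on $\cN\subseteq\N$ is a family $e=(e_n)_{n\in\cN}$ of nonnegative
numbers, extended by $e_\infty=0$. Its \emph{quadratic variation after $n$} is
\[
q_n=\sup\Big\{\sum_{j=1}^r(e_{n_{j-1}}-e_{n_j})^2:\
n=n_0<\dots<n_r=\infty,\ \ n_j\in\cN\cup\{\infty\}\Big\},
\]
with $q_\infty=0$. The curve is \emph{admissible} if
\begin{equation}\label{eq:adm}
V_n:=q_n+e_n^2\le\frac{2e_n}{\sqrt n}\qquad\text{for all }n\in\cN .
\end{equation}
The \emph{error curve} of $X$ is $e_n=\sqrt{\bm_n/n}$, the root mean squared error
in units of $\sigma$.
\end{Def}

The Euclidean curve $e_n=n^{-1/2}$ gives equality in \eqref{eq:adm}. We show that
every error curve is admissible. Conversely, every admissible curve on
$\{4,8,\ldots,2^J\}$ is, after multiplication by a universal constant, a limit of
error curves. The same holds on full intervals for curves of bounded logarithmic
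slope, with a constant depending on that bound. For small modulations at widely
separated sample sizes the constant tends to one (Theorem \ref{th:conv}). In this
sense \eqref{eq:adm} is the only law that nonpositive curvature imposes on the
modulation.

In particular, the error can rise and fall many times as data are added.
Nonmonotone learning curves are known for other empirical risk minimizers
\citep{LVM19}. Here we obtain their precise extent. Section \ref{sec:conf} turns
to inference.

\section{Model Spaces: Books over Convex Sets}

We use three facts about Hadamard spaces, from
\citet[Propositions 2.4 and 4.4, Theorem 6.3]{Sturm03}. The \emph{quadruple
inequality} states that for all $x,y,p,q\in Q$,
\begin{equation}\label{eq:Q}
\big|\dis^2(x,p)-\dis^2(x,q)-\dis^2(y,p)+\dis^2(y,q)\big|
\le2\,\dis(x,y)\,\dis(p,q).
\end{equation}
The \emph{variance inequality} states that a finite measure $P$ with finite
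second moment and mean $b$ satisfies, for all $p\in Q$,
\begin{equation}\label{eq:V}
\int\dis^2(x,p)\,dP(x)\ge\int\dis^2(x,b)\,dP(x)+P(Q)\,\dis^2(p,b).
\end{equation}
Finally, moving one of $n$ points by a distance $\delta$ moves their mean by at
most $\delta/n$, and similarly for weighted means. In particular all means below
are measurable and square integrable.

The spaces that realize admissible curves are variants of the open books of
\citet{Hotz13}.

\begin{Def}
Let $C\subset\R^k$ be nonempty, compact and convex. A \emph{book over $C$}
consists of finitely many copies of $\R^k\times[0,\infty)$, its \emph{pages},
glued along $C\times\{0\}$, which we identify with $C$. The distance is Euclidean
within a page, and it is $\min_{c\in C}(|x-c|+|c-x'|)$ for $x,x'$ on different
pages.
\end{Def}

Hadamard spaces glued along a common complete convex subset form a Hadamard space
\citep[Theorems II.11.1 and II.11.3]{BH99}, so books are Hadamard spaces. For
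$k=0$ they are the spiders. Let $\Pi_C$ denote the Euclidean nearest point
projection onto $C$.

\begin{Lem}\label{lem:book}
Let $\beta>0$, and let $P$ be a probability measure on a book over $C$, carried
by finitely many points of the form $(z,\beta)$. Suppose that each of them is
within distance $R$ of every point of $C$, that every page has mass at most $1/n$,
and that $(n-1)\beta\ge R$. Then the mean of $P$ is $\Pi_C(\int z\,dP)$.
\end{Lem}

\begin{proof}
Let $x$ lie on some page, let $c$ be its nearest point in $C$, and put $s=|x-c|$.
A support point $x'$ on the same page satisfies
$\dis^2(x,x')\ge\dis^2(c,x')-2sR$. If $x'=(z,\beta)$ is on another page, then for
some $c'\in C$, by convexity of $C$ and Minkowski's inequality,
\begin{align*}
\dis(x,x')=|x-c'|+|c'-x'|
&\ge\sqrt{s^2+|c-c'|^2}+\sqrt{\beta^2+|c'-z|^2}\\
&\ge\sqrt{(s+\beta)^2+|c-z|^2},
\end{align*}
so that $\dis^2(x,x')\ge\dis^2(c,x')+2s\beta$. Integrating, the Fr\'echet function
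at $x$ exceeds that at $c$ by at least $2s((n-1)\beta-R)/n\ge0$. Hence the mean
lies in $C$, where the Fr\'echet function equals $|c-\int z\,dP|^2$ plus a
constant.
\end{proof}

\section{Estimating Uniform Finite Sample Stickiness from One Sample Size}

Different sample sizes are linked through the bias of the sample variance,
\[
D_n=\sigma^2-\E[F_n(\mu_n)].
\]
Put $D_\infty=0$ and $\mu_\infty=\mu$. That $D_n$ decreases is a classical fact
of stochastic optimization \citep{MMW99}. The variance inequality makes it
quantitative.

\begin{Lem}\label{lem:nested}
For $n<n'\le\infty$ we have $\E[\dis^2(\mu_n,\mu_{n'})]\le D_n-D_{n'}$.
\end{Lem}

\begin{proof}
By \eqref{eq:V}, $\dis^2(\mu_n,\mu_{n'})\le F_n(\mu_{n'})-F_n(\mu_n)$. By
exchangeability, $\E[F_n(\mu_{n'})]=\sigma^2-D_{n'}$.
\end{proof}

The next proof is a relative of the stability arguments of \citet{BE02}, which
were applied to Fr\'echet means by \citet{Escande24}, \citet{BS25} and
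\citet{Schoetz26}. We exchange observations with the point $\mu$ rather than with
independent copies, and we add a penalty whose weight is optimized at the end.

\begin{Lem}\label{lem:pen}
For all $n\in\N$ and $\lambda\ge0$,
\[
\frac{nD_n}{\sigma^2}\le\lambda\,\bv_n+\frac1{1+\lambda}.
\]
\end{Lem}

\begin{proof}
Fix $p\in Q$, and for $0\le j\le n$ let
\[
G_j(x)=\frac1n\sum_{i=1}^j\dis^2(X_i,x)+\frac{n-j}n\,\dis^2(\mu,x)
+\lambda\,\dis^2(p,x).
\]
This is the Fr\'echet function of a measure of mass $1+\lambda$. Let $y$ minimize
$G_{j-1}$. By \eqref{eq:V} and \eqref{eq:Q}, for every $x\in Q$,
\begin{align*}
G_j(x)&=G_{j-1}(x)+\tfrac1n\big(\dis^2(X_j,x)-\dis^2(\mu,x)\big)\\
&\ge G_{j-1}(y)+(1+\lambda)\dis^2(x,y)
+\tfrac1n\big(\dis^2(X_j,y)-\dis^2(\mu,y)\big)
-\tfrac2n\dis(X_j,\mu)\dis(x,y)\\
&\ge G_{j-1}(y)+\tfrac1n\big(\dis^2(X_j,y)-\dis^2(\mu,y)\big)
-\frac{\dis^2(X_j,\mu)}{n^2(1+\lambda)} .
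\end{align*}
Since $y$ is independent of $X_j$, \eqref{eq:V} gives
$\E[\dis^2(X_j,y)-\dis^2(\mu,y)]\ge\sigma^2$. Therefore
\[
\E[\min G_j]\ge\E[\min G_{j-1}]+\frac{\sigma^2}n-\frac{\sigma^2}{n^2(1+\lambda)} .
\]
Summing over $j$ and using $G_0\ge0$, we obtain
\[
\sigma^2-\frac{\sigma^2}{n(1+\lambda)}\le\E[G_n(\mu_n)]
=\sigma^2-D_n+\lambda\,\E[\dis^2(p,\mu_n)].
\]
Now minimize over $p$.
\end{proof}

Lemma \ref{lem:nested} with $n'=\infty$ and Lemma \ref{lem:pen} with $\lambda=0$
give
\begin{equation}\label{eq:one}
\bv_n\le\bm_n\le nD_n/\sigma^2\le1,
\end{equation}
which contains the bound $\bm_n\le1$ of \citet{BBS26}. The function
$\varphi(x)=2x-x^2=1-(1-x)^2$ is an increasing bijection of $[0,1]$, so we may
define $\theta_n\in[0,1]$ by
\[
\varphi(\theta_n)=nD_n/\sigma^2 .
\]

\begin{Th}\label{th:main}
For every $X$ with $0<\sigma^2<\infty$ on a separable Hadamard space:
\begin{enumerate}[(i)]
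\item $\theta_n^2\le\bv_n\le\bm_n\le2\theta_n-\theta_n^2$ for all $n$, and in
particular $\bm_n\le2\sqrt{\bv_n}-\bv_n$;
\item the sequence $\theta_n/n$ is nonincreasing;
\item inequality \eqref{eq:prop} holds for every $N\in\N$;
\item the error curve of $X$ is admissible.
\end{enumerate}
\end{Th}

\begin{proof}
Rescale the metric so that $\sigma=1$.

(i) Since $\bv_n\le1$, the infimum over $\lambda\ge0$ in Lemma \ref{lem:pen} is
$\varphi(\sqrt{\bv_n})$. Hence $\theta_n\le\sqrt{\bv_n}$. The rest is
\eqref{eq:one}.

(ii) Put $a=\theta_{n+1}/(n+1)$, so that $D_{n+1}=2a-(n+1)a^2$, and put
$s^2=\E[\dis^2(\mu_n,\mu_{n+1})]$. By \eqref{eq:Q} and the Cauchy--Schwarz
inequality,
\[
2s\ge\E\big[\dis^2(X_{n+1},\mu_n)-\dis^2(\mu,\mu_n)\big]
-\E[\dis^2(X_{n+1},\mu_{n+1})]+\E[\dis^2(\mu,\mu_{n+1})].
\]
The first expectation is at least $1$, by independence and \eqref{eq:V}. The
second equals $1-D_{n+1}$, by exchangeability. The third is at least $(n+1)a^2$,
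by (i). Thus $2s\ge D_{n+1}+(n+1)a^2=2a$. Lemma \ref{lem:nested} now yields
\[
\varphi(\theta_n)=nD_n\ge n(D_{n+1}+a^2)=2na-n^2a^2=\varphi(na).
\]
As $na\le1$, this means $\theta_n/n\ge a$.

(iii) In the stated range, (i) and (ii) give
$\theta_n\le\frac nN\theta_N\le\frac nN\sqrt{\bv_N}\le1$, and
$\bm_n\le\varphi(\theta_n)$.

(iv) By the triangle inequality in $L^2$ and Lemma \ref{lem:nested},
$(e_n-e_{n'})^2\le D_n-D_{n'}$ for $n<n'\le\infty$. Summing along a chain and
using (i), we find
$q_n\le D_n\le\varphi(\sqrt{\bm_n})/n=2e_n/\sqrt n-e_n^2$.
\end{proof}

\begin{Cor}\label{cor:fss}
If $\mu$ is nonsticky and $\bv_N<N^{2-2l}$, then $X$ is finite sample sticky with
scale $l$ and basis $N$, of every level $\rho<(1-N^{l-1}\sqrt{\bv_N})^2$.
\end{Cor}

\begin{proof}
In view of \eqref{eq:prop}, only $\bm_n>0$ needs proof. Some closed ball that
misses $\mu$ has positive probability. With positive probability it contains the
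whole sample, and then it contains $\mu_n$, by \eqref{eq:V} applied at its center.
\end{proof}

Moderate modulations can be certified on long intervals too. If $\bv_n\le v$ on a
grid of sample sizes whose consecutive ratios are at most $r<v^{-1/2}$, then
\eqref{eq:prop} gives $\bm_n\le1-(1-r\sqrt v)^2$ everywhere in between. For fixed
$r>1$, a grid of $O(l\log N)$ points covers $\{N,\ldots,N^l\}$.

\section{Realizing Admissible Curves}

In this section $\cN\subset\{3,4,\ldots\}$ is finite and nonempty. Every sequence
$f$ on $\cN$ is extended by $f_\infty=0$, and for $n<n'$ in $\cN\cup\{\infty\}$ we
write
\[
[f]=f_n-f_{n'} .
\]
We use the conventions $n/\infty=0$ and $\infty\cdot0=0$. Definition
\ref{def:adm} gives at once
\begin{equation}\label{eq:q}
[e]^2\le[q],\qquad e_n^2\le q_n,\qquad e_{n'}^2\le q_{n'}\le q_n .
\end{equation}

\begin{Def}
A curve on $\cN$ is \emph{attainable} if it is a limit of error curves, restricted
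to $\cN$, of finitely supported random variables on Hadamard spaces. It is
\emph{$A$-regular}, for $A\ge1$, if
\begin{equation}\label{eq:reg}
[q]+[e]^2\le AV_n\Big(1-\frac n{n'}\Big)\qquad\text{for all }n<n'
\text{ in }\cN\cup\{\infty\}.
\end{equation}
The set $\cN$ is \emph{$r$-lacunary} if $n'\ge rn$ for all $n<n'$ in $\cN$.
\end{Def}

Regularity is unaffected by multiplying $e$ by a positive constant. It only
restricts the behavior at neighboring sample sizes.

\begin{Lem}\label{lem:reg}
On an $r$-lacunary set with $r>1$, every curve is $\frac r{r-1}$-regular. On an
interval of integers, every curve with $|e_{n+1}-e_n|\le\Lambda e_n/n$ is
$\max\{2,8\Lambda\}$-regular.
\end{Lem}

\begin{proof}
By \eqref{eq:q}, $[q]+[e]^2\le q_n-q_{n'}+e_n^2+e_{n'}^2\le V_n$. This proves the
first claim, and the second for $n'\ge2n$. Let $n\le k<n'<2n$. Replacing the first
element $k$ of a chain by $k+1$ shows that
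\[
\sqrt{q_k}-\sqrt{q_{k+1}}\le|e_k-e_{k+1}|\le\Lambda\sqrt{q_n}/n .
\]
Hence $[q]\le2\Lambda q_n(n'-n)/n\le4\Lambda q_n(1-n/n')$, and $[e]^2\le[q]$.
\end{proof}

For the rest of this section put
\[
\beta=(\min\cN)^{-1/4},\qquad \sigma=\sqrt{1+2\beta^2}<1.47 .
\]
The random variables we construct have variance $\sigma^2$. The plan is to
prescribe the sample mean of every typical sample, and to take for $C$ the convex
hull of the prescribed points. Specifying a convex object by pairwise inequalities
in this way is familiar from convex interpolation \citep{THG17}. High-dimensional
examples in which the minimizer records the sample are common in stochastic convex
optimization, see \citet{SSSS10}.

\begin{Lem}\label{lem:interp}
Let $e$ be a curve with $e_n\le1/100$. Suppose there are $t_n,u_n,W_n\in\R$ and
$y_n\in[0,1/n]$, for $n\in\cN$, such that
\begin{equation}\label{eq:coord}
e_n^2=t_n^2+ny_n^2+u_n^2,\qquad2\beta u_n=2y_n-W_n-e_n^2,
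\end{equation}
and such that for all $n<n'$ in $\cN\cup\{\infty\}$,
\begin{equation}\label{eq:two}
\Delta\le[W]\le2y_n\Big(1-\frac n{n'}\Big)-\Delta,
\end{equation}
where $\Delta=[t]^2+[u]^2+n[y]^2+(n'-n)y_{n'}^2$. Then $e/\sigma$ is attainable.
\end{Lem}

\begin{proof}
Let $K\ge\max\cN$. For $n\in\cN$ let $S_n$ be the set of $s\in\{0,\pm1\}^K$ with
exactly $n$ nonzero entries. For $s\in S_n$ define two points of
$\R\times\R^K\times\R$,
\[
z_s=(0,s/n,-\beta),\qquad p_s=(t_n,y_ns,u_n).
\]
Also put $S_\infty=\{0\}$, $z_0=(0,0,-\beta)$ and $p_0=0$. Then $|p_s|=e_n$ for
$s\in S_n$. Let $C$ be the convex hull of all $p_s$.

We claim that $\Pi_C(z_s)=p_s$ for all $s$. Equivalently,
$\langle z_s-p_s,p_{s'}-p_s\rangle\le0$ for all $s\in S_i$ and $s'\in S_j$, where
$i,j\in\cN\cup\{\infty\}$. By \eqref{eq:coord},
\begin{align}
2\langle z_s-p_s,p_{s'}-p_s\rangle
&=2\langle z_s,p_{s'}-p_s\rangle+e_i^2-e_j^2+|p_s-p_{s'}|^2\notag\\
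&=2y_j\Big(\frac{\langle s,s'\rangle}i-1\Big)+W_j-W_i+|p_s-p_{s'}|^2 .
\label{eq:ip}
\end{align}
For finite $i,j$, this is an affine function of $\langle s,s'\rangle$ with slope
$2y_j(1/i-y_i)\ge0$. So we may assume $\langle s,s'\rangle=\min\{i,j\}$ in that
case. Now \eqref{eq:ip} vanishes if $i=j$. If $\{i,j\}=\{n,n'\}$ with
$n<n'\le\infty$, then $|p_s-p_{s'}|^2=\Delta$. For $(i,j)=(n,n')$, \eqref{eq:ip}
equals $\Delta-[W]$. For $(i,j)=(n',n)$, it equals $\Delta+[W]-2y_n(1-n/n')$. Both
are nonpositive by \eqref{eq:two}, which proves the claim.

Take the book over $C$ with $2K$ pages, and let $b_1,\ldots,b_K$ be the standard
basis of $\R^K$. Place the $2K$ points $((0,\pm b_k,-\beta),\beta)$ on different
pages, and let $X$ be uniform on them. Each has distance $\sigma$ from $0\in C$.
Lemma \ref{lem:book} applies with $R=1.5$, because $\sigma+1/100<1.5$ and
$(n-1)\beta\ge2\cdot3^{-1/4}>1.5$ for $n\in\cN$. It gives $\mu=\Pi_C(z_0)=0$, so
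the variance of $X$ is $\sigma^2$.

Let $n\in\cN$. With probability at least $1-n^2/K$, the $n$ observations have
distinct indices $k$. Then Lemma \ref{lem:book} gives $\mu_n=\Pi_C(z_s)=p_s$ for
some $s\in S_n$, so $\dis(\mu_n,\mu)=e_n$. In any case
$\dis^2(\mu_n,\mu)\le F_n(\mu)=\sigma^2$. Hence $\bm_n/n\to e_n^2/\sigma^2$ as
$K\to\infty$.
\end{proof}

It remains to solve \eqref{eq:coord} and \eqref{eq:two}. The sequence $W$ plays
the role of $D$, so we take it close to $q$.

\begin{Lem}\label{lem:solve}
For $A\ge1$ and $0<\eps\le1$ there is $\tau=\tau(A,\eps)>0$ with the following
property. Let $e$ be an $A$-regular curve, put $y_n=\frac12(1+2\eps)AV_n$, and
suppose that
\begin{equation}\label{eq:hyp}
\sqrt n\,e_n\le\tau,\qquad\sigma\sqrt n\,y_n\le\omega\,e_n\qquad(n\in\cN),
\end{equation}
where either (a) $\eps=1$ and $\omega=1/2$, or (b) $\omega=1$ and $\cN$ is
$2$-lacunary. Then $e/\sigma$ is attainable.
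\end{Lem}

\begin{proof}
We require $18\sqrt\tau\le\eps$ and impose one more bound on $\tau$ at the end.
The sign $\lesssim$ hides constants that depend on $A$ and $\eps$ only, not on
$\tau$. From \eqref{eq:hyp} we get $e_n\le1/100$, $y_n\le\tau/n$ and
\begin{equation}\label{eq:small}
q_n\le V_n\le2\tau/n .
\end{equation}

\emph{Step 1: the sequences.} With $k^-$ the predecessor of $k$ in $\cN$, let
\[
h_n=\sum_{k\in\cN,\,k>n}(k-k^-)\,q_k^2,\qquad H_n=\tau q_n+h_n,\qquad
W_n=(1+\eps)q_n+\frac{H_n}{\sqrt\tau}.
\]
Since $q$ is nonincreasing, \eqref{eq:small} gives
\[
(n'-n)q_{n'}^2\le[h]\le\int_n^{n'}\min\{q_n,2\tau/x\}^2\,dx
\le8\tau q_n\Big(1-\frac n{n'}\Big).
\]
For the last step, bound the integrand by $2\tau q_n/n$ if $n'\le2n$, and
otherwise use that the integral over $(0,\infty)$ is $4\tau q_n$. Together with
\eqref{eq:reg} this yields
\begin{equation}\label{eq:H}
\tau[q]+(n'-n)q_{n'}^2\le[H]\le9A\tau V_n\Big(1-\frac n{n'}\Big).
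\end{equation}
Define $u_n$ by the second equation of \eqref{eq:coord}. By \eqref{eq:H} with
$n'=\infty$,
\[
0\le W_n+e_n^2\le(1+\eps+9A\sqrt\tau)V_n\le2y_n,
\]
so $0\le u_n\le y_n/\beta$. Since $\beta^{-2}\le n\beta^2$, it follows that
\begin{equation}\label{eq:rho}
\varrho_n:=\sqrt{ny_n^2+u_n^2}\le\sigma\sqrt n\,y_n\le\omega e_n .
\end{equation}
We may therefore put $t_n=\sqrt{e_n^2-\varrho_n^2}$, and \eqref{eq:coord} holds.

\emph{Step 2: the increments of $y$ and $u$.} By \eqref{eq:q}, \eqref{eq:small}
and \eqref{eq:H},
\[
n[q]^2\le2\tau[q]\le2[H],\qquad
n[e^2]^2\le4nq_n[e]^2\le8[H],\qquad
\frac{n[H]^2}\tau\le18A[H].
\]
Hence $n[y]^2+n[W]^2\lesssim[H]$. Since $\beta^{-2}\le n$, also
$[u]^2\lesssim[H]$. Moreover $y_{n'}\lesssim q_{n'}$, so \eqref{eq:H} gives
$(n'-n)y_{n'}^2\lesssim[H]$. Altogether,
\begin{equation}\label{eq:inc}
[\varrho]^2\le[u]^2+n[y]^2+(n'-n)y_{n'}^2\lesssim[H].
\end{equation}
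The first inequality here is the triangle inequality for the vectors
$(u_k,y_k,\ldots,y_k,0,0,\ldots)$ with $k$ entries $y_k$, for $k=n,n'$.

\emph{Step 3: the increments of $t$.} In case (a), both partial derivatives of
$\sqrt{e^2-\varrho^2}$ are bounded in absolute value by $2/\sqrt3$ on the convex
cone $\{0\le\varrho\le e/2\}$. Thus
\[
[t]^2\le\tfrac43\big(|[e]|+|[\varrho]|\big)^2\le2[e]^2+4[\varrho]^2 .
\]
In case (b), we use $0\le e_k-t_k\le\varrho_k$ to get
$|[t]|\le|[e]|+\varrho_n+\varrho_{n'}$. By \eqref{eq:rho} and lacunarity,
$\varrho_{n'}^2\le2\sigma^2(n'-n)y_{n'}^2\lesssim[H]$, and then
$\varrho_n^2\lesssim[H]$ by \eqref{eq:inc}. In both cases we conclude that
\[
\Delta\le(1+\eps)[e]^2+c\,[H]
\]
with a constant $c=c(A,\eps)$.

\emph{Step 4: conclusion.} Take $\tau$ so small that also $c\le\tau^{-1/2}$. Then
$\Delta\le[W]$ by \eqref{eq:q}. By \eqref{eq:reg} and \eqref{eq:H},
\begin{align*}
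[W]+\Delta&\le(1+\eps)\big([q]+[e]^2\big)+\frac{2[H]}{\sqrt\tau}\\
&\le(1+\eps+18\sqrt\tau)AV_n\Big(1-\frac n{n'}\Big)
\le2y_n\Big(1-\frac n{n'}\Big).
\end{align*}
This is \eqref{eq:two}, and Lemma \ref{lem:interp} applies.
\end{proof}

\begin{Th}\label{th:conv}
Every attainable curve is admissible. Conversely, the following hold for all
admissible curves $e$ on all finite sets $\cN\subset\{3,4,\ldots\}$.
\begin{enumerate}[(a)]
\item For every $A\ge1$ there is $\kappa_A>0$, depending on $A$ only, such that
$\kappa e$ is attainable whenever $e$ is $A$-regular and $0<\kappa\le\kappa_A$. In
particular, $\kappa_2e$ is attainable whenever $\cN$ is $2$-lacunary.
\item For every $0<\kappa<1$ there is $r$, depending on $\kappa$ only, such that
$\kappa e$ is attainable whenever $\cN$ is $r$-lacunary, $\min\cN\ge r$, and
$ne_n^2\le1/r$ on $\cN$.
\end{enumerate}
\end{Th}

\begin{proof}
Admissibility is preserved under restriction to a subset and under limits on a
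finite set. So the first claim follows from Theorem \ref{th:main}(iv).

For the converse, apply Lemma \ref{lem:solve} to the curve $\kappa\sigma e$. By
\eqref{eq:adm}, hypothesis \eqref{eq:hyp} holds as soon as
\[
\kappa\sigma\sqrt n\,e_n\le\tau(A,\eps)\qquad\text{and}\qquad
(1+2\eps)A\kappa\sigma^2\le\omega .
\]
For (a), note that $2e_n^2\le V_n$ and \eqref{eq:adm} imply $\sqrt n\,e_n\le1$.
So we can take $\eps=1$, $\omega=1/2$ and
$\kappa_A=\min\{\tau(A,1)/2,\,1/(18A)\}$. The lacunary case is covered by Lemma
\ref{lem:reg}.

For (b), take $\omega=1$, choose $\eps\in(0,1]$ with $(1+2\eps)^3\kappa\le1$, and
put $A=1+2\eps$. Choose $r\ge2$ so large that $r/(r-1)\le A$,
$1+2r^{-1/2}\le A$ and $2r^{-1/2}\le\tau(A,\eps)$. Then $e$ is $A$-regular by Lemma
\ref{lem:reg}, we have $\sigma^2\le A$, and both conditions hold.
\end{proof}

In terms of a basis and several scales, the answer is a system of linear
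inequalities.

\begin{Cor}
Let $1\le l_1<\dots<l_J$ be integers and $\alpha_1,\ldots,\alpha_J\ge0$. The
following are equivalent.
\begin{enumerate}[(i)]
\item There is $c>0$ such that for every $N\ge3$ some random variable on a
Hadamard space has $cN^{-\alpha_j}\le\bm_{N^{l_j}}\le c^{-1}N^{-\alpha_j}$ for
all $j$.
\item $\alpha_i\le2\alpha_j+2(l_j-l_i)$ for all $i<j$.
\end{enumerate}
\end{Cor}

\begin{proof}
Put $n_j=N^{l_j}$ and $e_{n_j}^2=N^{-\alpha_j-l_j}$. Condition (ii) says that
$e_{n_j}^2\le e_{n_i}/\sqrt{n_i}$ for $i\le j$. Under (i), this holds up to a
factor independent of $N$, by Theorem \ref{th:main}(iv) and \eqref{eq:q}. Letting
$N\to\infty$ gives (ii). Under (ii), $V_{n_i}\le(J+1)e_{n_i}/\sqrt{n_i}$. So
$2e/(J+1)$ is admissible, and Theorem \ref{th:conv}(a) gives (i).
\end{proof}

The construction also shows that the square root in $\bm_n\le2\sqrt{\bv_n}$ is
needed. Take $\cN=\{n\}$, $A=\eps=1$ and $e_n$ small in Lemma \ref{lem:solve}.
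Then $y_n=3e_n^2$, and all $p_s$ with $s\in S_n$ are at distance $\sqrt n\,y_n$
from $(t_n,0,u_n)\in C$. Hence $\bv_n\le20\,\bm_n^2$ for large $K$. Independent
sample means can thus agree with each other far better than with $\mu$.

Some regularity is necessary in Theorem \ref{th:conv}(a). Since $\mu_n$ is also
the mean of $X_1,\ldots,X_n,\mu_n$, we have
$\dis(\mu_n,\mu_{n+1})\le\dis(\mu_n,X_{n+1})/(n+1)$. So every error curve obeys
$|e_{n+1}-e_n|\le2/(n+1)$, whereas an admissible curve may drop from $n^{-1/2}$ to
$0$ in one step. We have not determined the exact constraints between neighboring
sample sizes. The dimension of our books grows with $\max\cN$, and further
constraints may hold in a fixed dimension.

\section{Confidence Balls Adapting to Stickiness}\label{sec:conf}

Dimension-free deviation bounds such as those of \citet{BS25} give confidence
radii of order $n^{-1/2}$, however sticky the mean is. The penalty in Lemma
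\ref{lem:pen} lets the data certify a smaller radius. Inference from the range of
a few independent subsample estimates is the idea of the HulC of \citet{KBW24},
which needs control of the median bias. Here no assumption on the bias is made.

We use the Berry--Esseen theorem with the constant of \citet{Shevtsova11}. If $S$
is a sum of i.i.d.\ centered variables bounded in absolute value by $b$, and $S$
has standard deviation $\Sigma>0$, it gives
$\Prb\{S\le0\}\ge\frac12-0.4748\,b/\Sigma$. Using this for $\Sigma>3b$ and
Cantelli's inequality otherwise, we see that always
\begin{equation}\label{eq:BE}
\Prb\{S\le3b\}\ge1/3 .
\end{equation}
Assume that $X$ takes values in a set of diameter at most $L$, and put
\[
\psi_n(r)=r+\sqrt{\frac{5Lr}{\sqrt n}+\frac{9L^2}{n^2}} .
\]

\begin{Lem}\label{lem:anti}
If $p\in Q$ and $r>0$ satisfy $\Prb\{\dis(\mu_n,p)\le r\}>5/6$, then
$\dis(p,\mu)\le\psi_n(r)$.
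\end{Lem}

\begin{proof}
Let $\lambda=\sqrt6L/(r\sqrt n)$. Let $o$ and $o_n$ minimize
$G=F+\lambda\dis^2(p,\cdot)$ and $G_n=F_n+\lambda\dis^2(p,\cdot)$, and put
$\Gamma=G_n(o)-G_n(o_n)\ge0$. Let $o_n'$ be $o_n$ with $X_1$ replaced by an
independent copy $X_1'$, and let
\[
\Xi=\dis^2(X_1',o_n)-\dis^2(X_1,o_n)+\dis^2(X_1,o_n')-\dis^2(X_1',o_n').
\]
Applying \eqref{eq:V} at both minimizers, and then \eqref{eq:Q}, we get
\[
2n(1+\lambda)\dis^2(o_n,o_n')\le\Xi\le2L\,\dis(o_n,o_n'),
\]
so that $\Xi\le2L^2/(n\lambda)$. Since $G(o)\le G(o_n)$,
\[
\E[\Gamma]\le\E[F(o_n)-F_n(o_n)]=\tfrac12\E[\Xi]\le\frac{L^2}{n\lambda}.
\]
Hence $\Gamma\le6L^2/(n\lambda)$ with probability at least $5/6$.

Let $s=\dis(o,\mu)$. The variables $\dis^2(X_j,\mu)-\dis^2(X_j,o)$ have mean at
most $-s^2$ by \eqref{eq:V}, and range in an interval of length $2Ls$ by
\eqref{eq:Q}. So by \eqref{eq:BE}, with probability at least $1/3$,
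\[
F_n(\mu)-F_n(o)\le-s^2+6Ls/n\le9L^2/n^2 .
\]
These two events and $\{\dis(\mu_n,p)\le r\}$ have a common outcome, since their
complements have total probability less than one. For that outcome,
\[
F_n(o)\le G_n(o)\le G_n(\mu_n)+\Gamma\le F_n(\mu_n)+\lambda r^2+\frac{6L^2}{n\lambda},
\]
and therefore, by \eqref{eq:V},
\[
\dis^2(\mu_n,\mu)\le F_n(\mu)-F_n(\mu_n)\le\frac{9L^2}{n^2}+\frac{2\sqrt6\,Lr}{\sqrt n}.
\]
As $2\sqrt6<5$, the triangle inequality finishes the proof.
\end{proof}

\begin{Th}\label{th:conf}
Let $\nu_0,\ldots,\nu_k$ be the means of $k+1$ independent samples of size $n$,
and let $\hat r=\max_j\dis(\nu_0,\nu_j)$. Then
\[
\Prb\{\dis(\nu_0,\mu)\le\psi_n(\hat r)\}\ge1-(5/6)^k .
\]
\end{Th}

\begin{proof}
Condition on $\nu_0=p$. If $\dis(p,\mu)\le\psi_n(0)$, the ball covers $\mu$.
Otherwise $\dis(p,\mu)=\psi_n(r_0)$ for some $r_0>0$, and the ball misses $\mu$
only if $\hat r<r_0$. Lemma \ref{lem:anti} with $r\uparrow r_0$ gives
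$\Prb\{\dis(\nu_j,p)<r_0\}\le5/6$, independently for $j=1,\ldots,k$.
\end{proof}

We have $\E[\hat r^2]\le4kL^2\bv_n/n$. For fixed $k$, the expected radius is
therefore at most a constant times $L(\bv_n^{1/4}n^{-1/2}+n^{-1})$. If all $k+1$
means coincide, as they eventually do under stickiness, the radius is $3L/n$.

\section{Example: A Rogue Taxon}

The BHV space of \citet{BHV01} is the Hadamard space of rooted trees on a given
set of taxa. A tree assigns nonnegative lengths to a family of clades that are
pairwise nested or disjoint. Each such family spans a Euclidean orthant, and the
orthants are glued along common faces.

\begin{Ex}\label{ex:rogue}
Let $0<a\le1/2$ and $K>1/a$. Take taxa $1,1',\ldots,K,K'$ and one more taxon
$\ast$. Let $T_i$ be the tree with the clade $\{i,\ast\}$ of length $1-a$ and the
clades $\{j,j'\}$, $j\ne i$, of length $a$. Let $X$ be uniform on
$T_1,\ldots,T_K$. Thus the taxon $\ast$ breaks up one randomly chosen pair. We
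claim that $\mu$ is nonsticky and that, for every fixed $n\ge2$,
\begin{equation}\label{eq:rogue}
\theta_n,\ \sqrt{\bv_n},\ \sqrt{\bm_n}\ \longrightarrow\ \min\{na,1\}
\qquad\text{as }K\to\infty .
\end{equation}

Let $Y$ be the set of trees that use only clades $\{i,i'\}$ and $\{i,\ast\}$.
Contracting all other edges is a $1$-Lipschitz retraction onto $Y$, so all means
lie in $Y$. The coordinates
\[
x_i=a-\operatorname{length}\{i,i'\}+\operatorname{length}\{i,\ast\}
\]
identify $Y$, isometrically on each orthant, with the set of $x\in\R^K$ having at
most one coordinate larger than $a$. They take $T_i$ to the basis vector $b_i$.
Hence $\dis(x,T_i)\ge|x-b_i|$ on $Y$. Equality holds on $O=(-\infty,a]^K$, because
the segment from $x\in O$ to $b_i$ stays in $Y$. So the mean equals the Euclidean
mean whenever the latter lies in $O$. This gives $\mu=(1/K,\ldots,1/K)$ and
$\sigma^2=1-1/K$. It also shows that $\mu_n$ is eventually the vector of relative
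frequencies, which differs from $\mu$ unless $K$ divides $n$. Thus $\mu$ is
nonsticky.

Now let $2\le n\le K-2$. With probability at least $1-n^2/K$, the sample consists
of $n$ distinct trees $T_i$, $i\in S$. Permuting the pairs of taxa is an isometry,
so the unique mean $\mu_n$ is invariant under all permutations that preserve $S$.
Each of its coordinate values therefore occurs at least twice, which forces
$\mu_n\in O$. Projecting the Euclidean mean onto $O$, we get
\[
\mu_n=y\sum_{i\in S}b_i,\qquad F_n(\mu_n)=1-2y+ny^2,\qquad
\text{where }y=\min\{a,1/n\}.
\]
For the remaining samples, $\dis^2(\mu_n,\mu)$ and $F_n(\mu_n)$ are at most
$F_n(\mu)\le1$. Since $|\mu|\to0$, we obtain $\bm_n\to(ny)^2$ and
$nD_n\to\varphi(ny)$. With Theorem \ref{th:main}(i), this proves \eqref{eq:rogue}.
\end{Ex}

In the limit \eqref{eq:rogue}, $\theta_n/n$ is constant for $2\le n\le1/a$, so
Theorem \ref{th:main}(ii) holds with equality there. For $a=N^{-l}$ with $N\ge2$
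we get $\bm_N\to N^{2-2l}$ and $\bm_{N^l}\to1$. Hence neither the end point in
\eqref{eq:prop} nor the threshold in Corollary \ref{cor:fss} can be improved by
any constant factor, even with $\bm_N$ in place of $\bv_N$.

The mean squared error in this example tends to $na^2$ for $2\le n\le1/a$. The
population mean contains all $K$ pairs as clades, and in this range each new
observation removes one more pair from the sample mean. Only after sample size
$1/a$ do further data begin to help.

\end{document}
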